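\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{observation}{Observation}
\newcommand{\YN}{\mathcal{Y}_N}
\newcommand{\YX}{\mathcal{Y}_X}
\newcommand{\T}{\mathsf{T}}

\begin{document}
\title{Short Hardness Proofs for the\\ Multiobjective Spanner Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Hardness Proofs for the Multiobjective Spanner Problem}
\institute{}
\maketitle

\begin{abstract}
The \emph{Multiobjective Spanner (MSp)} problem asks for the trade-offs between the cost and the stretch of a connected spanning subgraph. Bökler and Jasper proved that, if $\mathbf{P}\neq\mathbf{NP}$, neither its non-dominated set nor its extreme points can be computed in output-polynomial time, even with unit costs and lengths. We give a short, self-contained proof: join a graph completely to a large independent set, and its domination number can be read off one extreme point. We also derive their other two theorems, intractability and \textbf{BUCO}-hardness on weighted degree-3 bounded outerplanar graphs, from a single lemma. All proofs cover the directed problem as well, where the degree bound for \textbf{BUCO}-hardness drops from 4 to 3.

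\keywords{Multiobjective Optimization \and Graph Spanners \and Output-Sensitive Complexity \and Extreme Points}
\end{abstract}

\section{Introduction}
Deleting edges from a network makes it cheaper, but it also lengthens routes. The \emph{Minimum $t$-Spanner} problem \cite{PS89} fixes the factor $t$ by which distances may grow and minimizes the cost. Bökler and Jasper \cite{BJ22} proposed to treat this factor as a second objective.

\begin{definition}[Multiobjective Spanner (MSp) Problem \cite{BJ22}]
An instance consists of a connected simple graph $G=(V,E)$ with costs $c_1\colon E\to\mathbb{Z}$ and lengths $c_2\colon E\to\mathbb{N}_+$. A set $S\subseteq E$ is a \emph{spanner} if $(V,S)$ is connected. Its \emph{cost} and \emph{stretch} are
\[
f_1(S)=\sum_{e\in S}c_1(e)\qquad\text{and}\qquad f_2(S)=\max_{u\neq v}\frac{d^S(u,v)}{d^E(u,v)},
\]
where $d^S$ denotes the $c_2$-distance in $(V,S)$. The task is to list the set $\YN$ of non-dominated vectors among the \emph{value vectors} $f(S)=(f_1(S),f_2(S))$.
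\end{definition}

In the directed version \emph{diMSp}, the input is a weakly connected digraph, a spanner must preserve all reachabilities, and the maximum ranges over the pairs in which $v$ is reachable from $u$. An instance is \emph{unweighted} if all costs and lengths are~$1$.

A multiobjective problem is \emph{intractable} if no polynomial-time algorithm solves it. This may happen merely because $\YN$ is large. One therefore also considers the class \textbf{OP} of problems solvable in \emph{output-polynomial time}, that is, in time polynomial in the combined size of input and output \cite{BEMM17}. One may also settle for the \emph{extreme points} $\YX\subseteq\YN$, which are the vectors singled out by some weighted sum of the objectives. The problem of listing them is called (di)MSp\textsuperscript{YEx}.

The Minimum 2-Spanner problem was shown to be \textbf{NP}-hard by Peleg and Schäffer \cite{PS89}, and Cai \cite{Cai94} treated every fixed integer $t\geq 2$. For extreme points this alone is not enough, since the hard point has to be a corner of the convex hull. Bökler and Jasper verify this for Cai's reduction from 3SAT. They count the vertices and edges of its truth-setting components and forcing paths, and they cite Cai for its correctness. In the undirected case, one could instead cite the \textbf{NP}-completeness of the tree 4-spanner problem \cite{CC95}, because the best spanning tree gives an extreme point. That only moves the work to another reduction from 3SAT.

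Kortsarz \cite{Kor01} showed that spanners are as hard to approximate as Set Cover. We borrow from his work the idea of repeating a covering problem at many new vertices until its cost outweighs the rest of the graph. Two recent reductions are also close. Dehaleesan et al.\ \cite{DMSST26} replace each vertex of a triangle-free graph by two adjacent twins and derive an exact formula for the size of a sparsest 2-spanner in terms of the vertex cover number. Bächler, Chimani and Jasper \cite{BCJ26} give a short reduction from Hitting Set, which uses three different edge costs and so does not apply to unweighted instances.

\subsubsection{Contribution and Organisation.}
We reprove the four theorems of \cite{BJ22}, with their numbering. The only result we use without proof is the \textbf{NP}-completeness of Dominating Set. After the preliminaries in Section~\ref{sec:prelim}, we turn to the size of $\YN$ in Section~\ref{sec:intract}.

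\begin{theorem}\label{thm:intract}
The (di)MSp is intractable, even on degree-3 bounded outerplanar graphs.
\end{theorem}

Section~\ref{sec:nd} deals with the output-sensitive complexity of computing $\YN$, first for unweighted instances.

\begin{theorem}\label{thm:nd}
Unless $\mathbf{P}=\mathbf{NP}$, the unweighted (di)MSp is not in \textbf{OP}.
\end{theorem}

It then turns to BUCO, the biobjective form of Knapsack without a capacity. A problem is \textbf{BUCO}-hard if an output-polynomial algorithm for it yields one for BUCO \cite{Boe18,BJ22}.

\begin{theorem}\label{thm:buco}
The (di)MSp is \textbf{BUCO}-hard, even on degree-3 bounded outerplanar graphs.
\end{theorem}

For digraphs, \cite{BJ22} needs degree 4 here. We obtain Theorems~\ref{thm:intract} and~\ref{thm:buco} from the chain of triangles in \cite[Section 3]{BJ22}. We change its weights so that $\YN$ can be written down exactly. One lemma then replaces Lemmas 3--7 of \cite{BJ22} and the second construction used there. Section~\ref{sec:extreme} completes the proof of the main theorem.

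\begin{theorem}\label{thm:extreme}
Unless $\mathbf{P}=\mathbf{NP}$, the unweighted (di)MSp\textsuperscript{YEx} is not in \textbf{OP}.
\end{theorem}

Its proof consists of Lemmas~\ref{lem:dom} and~\ref{lem:extreme} and is independent of Section~\ref{sec:intract}. As in \cite{BJ22}, we compare stretch $2$ with stretch $1$ and with stretch at least $3$. The saving lies in the reduction. It has no gadgets and no forced edges, it needs no triangle-freeness, and it never determines an optimal spanner or its exact size. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
We treat graphs and digraphs together. An \emph{edge} $uv$ is either $\{u,v\}$ or the arc $(u,v)$, and paths in digraphs are directed. The degree in a digraph counts both incoming and outgoing arcs. We write $[n]=\{1,\dots,n\}$.

A vector $y$ \emph{dominates} $y'\neq y$ if $y\leq y'$ componentwise, and $\min M$ denotes the set of vectors in $M$ that no vector in $M$ dominates. A value vector $y$ is an \emph{extreme point} if, for some nonzero $\lambda\geq 0$, it minimizes $\lambda^\T y$ among all value vectors and no other member of $\YN$ does. Thus $\YX\subseteq\YN$, and a unique minimizer is always an extreme point.

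It is well known that stretch can be measured on edges \cite{PS89}.

\begin{observation}\label{obs:edges}
Every spanner $S$ satisfies $f_2(S)=\max_{uv\in E} d^S(u,v)/c_2(uv)$.
\end{observation}
\begin{proof}
Call the right-hand side $\tau$. Since $d^E(u,v)\leq c_2(uv)$, we have $f_2(S)\geq\tau$. Replacing each edge of a shortest path in $G$ by a shortest path in $S$ multiplies the length by at most $\tau$, so $f_2(S)\leq\tau$. \qed
\end{proof}

A vertex set $D$ of an undirected graph $H$ is \emph{dominating} if every other vertex has a neighbour in $D$. The least size of such a set is the \emph{domination number} $\gamma(H)$. Deciding whether $\gamma(H)$ is at most a given integer is \textbf{NP}-complete \cite[Problem GT2]{GJ79}. Each isolated vertex contributes exactly $1$ to $\gamma(H)$, so computing $\gamma(H)$ is \textbf{NP}-hard also for nonempty graphs without isolated vertices.

\section{Intractability}\label{sec:intract}
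Let $n\geq1$ and $a,b\in\mathbb{N}_+^n$, and put $A=\sum_i a_i$ and $B=\sum_i b_i$. The instance $G(a,b)$ is built on the path
\[
P=(w_0,\ v_1,v_1',w_1,\ v_2,v_2',w_2,\ \dots,\ v_n,v_n',w_n).
\]
The edges of $P$ have cost $0$. For $i\in[n]$, the edge $w_{i-1}v_i$ has length $2B$, and the edges $v_iv_i'$ and $v_i'w_i$ have length $b_i$. We add a \emph{chord} $e_i=v_iw_i$ of cost $a_i$ and length $b_i$ for each $i\in[n]$, and the edge $e_0=w_0w_n$ of cost $A+1$ and length $1$. In the directed case, every edge points from its earlier to its later end on $P$.

The result is a cycle with vertex-disjoint, non-crossing chords. Hence it is outerplanar and degree-3 bounded. Let
\[
M(a,b)=\{(-a^\T x,\ b^\T x)\mid x\in\{0,1\}^n\}.
\]

\begin{lemma}\label{lem:chain}
The non-dominated set of $G(a,b)$ consists of $(A+1,2)$, $(2A+1,1)$ and the translate of $\min M(a,b)$ by $(A,(2n+1)B)$.
\end{lemma}
\begin{proof}
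Adding edges of cost $0$ worsens neither objective, so it suffices to consider the sets $S\supseteq P$, all of which are spanners. For $i\in[n]$, put $x_i=1$ if $e_i\notin S$ and $x_i=0$ otherwise. A path from $v_i$ to $w_i$ either stays in the triangle $v_iv_i'w_i$ or uses an edge of length $2B\geq 2b_i$. Hence $d^S(v_i,w_i)=(1+x_i)b_i$. In Observation~\ref{obs:edges}, the chord $e_i$ therefore has ratio $1+x_i$, while each edge of $S$ has ratio at most $1$.

If $e_0\notin S$, then $e_0$ has ratio $\sum_i\bigl(2B+(1+x_i)b_i\bigr)\geq3$, which is the maximum. Thus
\[
f(S)=\bigl(A-a^\T x,\ (2n+1)B+b^\T x\bigr),
\]
and these vectors form the translate of $M(a,b)$.

If $e_0\in S$, then either $S=E$ and $f(S)=(2A+1,1)$, or a chord is missing and the stretch is $2$. The cheapest spanner with the latter property is $P\cup\{e_0\}$, of cost $A+1$.

Spanners without $e_0$ have cost at most $A$ and stretch at least $3$. Those with $e_0$ have cost above $A$ and stretch at most $2$. So no vector of one kind dominates a vector of the other. \qed
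\end{proof}

\begin{proof}[of Theorem~\ref{thm:intract}]
As in \cite{BJ22}, we use powers of two. For $a_i=b_i=2^{i-1}$ we get $M(a,b)=\{(-j,j)\mid j=0,\dots,2^n-1\}$, in which no vector dominates another. By Lemma~\ref{lem:chain}, $|\YN|=2^n+2$, whereas the instance has $\mathcal{O}(n^2)$ bits. \qed
\end{proof}

\section{Non-Dominated Set}\label{sec:nd}
We begin with unweighted instances. Let $H$ be a graph without isolated vertices on a set $U$ of $n\geq2$ vertices, and let $\gamma=\gamma(H)$. In the directed case, replace each edge of $H$ by two opposite arcs. Let $m$ be the resulting number of edges, and put $k=m+2$.

The unweighted instance $G_H=(V,E)$ arises by adding $k$ new vertices $z_1,\dots,z_k$ and the edges $z_iu$ for all $i\in[k]$ and $u\in U$. It is (weakly) connected and has $|E|=m+kn$ edges. Let $K$ be the least number of edges in a spanner of $G_H$ with stretch at most $2$.

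\begin{lemma}\label{lem:dom}
We have $k\gamma\leq K\leq k\gamma+m$. In particular, $\gamma=\lfloor K/k\rfloor$.
\end{lemma}
\begin{proof}
Keep the $m$ edges inside $U$ and the edges from each $z_i$ to a minimum dominating set of $H$. Each omitted edge $z_iu$ can then be replaced by a path of two edges. By Observation~\ref{obs:edges}, $K\leq k\gamma+m$.

Conversely, let $S$ have stretch at most $2$, and let $D_i=\{u\in U\mid z_iu\in S\}$. Every $u\in U$ is reached from $z_i$ by a path of at most two edges of $S$. The second vertex of this path lies in $D_i$, and it is $u$ or a neighbour of $u$ in $H$. So each $D_i$ is dominating, and $|S|\geq\sum_i|D_i|\geq k\gamma$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:nd}]
The set $\YN$ of $G_H$ has at most one vector for each cost $0,\dots,|E|$, so its size is polynomial. An output-polynomial algorithm would thus list it in polynomial time. The least cost of a listed vector with stretch at most $2$ is $K$, and Lemma~\ref{lem:dom} gives $\gamma$. Hence $\mathbf{P}=\mathbf{NP}$. \qed
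\end{proof}

We now return to weighted outerplanar instances.

\begin{definition}[Biobjective Unconstrained Optimization (BUCO) Problem \cite{Boe18}]
Given vectors $a,b$ of $n$ non-negative integers, list $\min M(a,b)$.
\end{definition}

\begin{proof}[of Theorem~\ref{thm:buco}]
If $a_i=0$, we may fix $x_i=0$. Otherwise, if $b_i=0$, we may fix $x_i=1$. Removing such items only translates the output, and the instance is trivial if none remain. So assume $n\geq1$ and $a,b\in\mathbb{N}_+^n$.

Build $G(a,b)$, list its non-dominated set, discard the two vectors of cost above $A$, and subtract $(A,(2n+1)B)$ from the others. By Lemma~\ref{lem:chain}, this yields $\min M(a,b)$. The instance $G(a,b)$ has polynomial size and only $|\min M(a,b)|+2$ non-dominated vectors. So the procedure is output-polynomial if the algorithm for the (di)MSp is. \qed
\end{proof}

\section{Extreme Points}\label{sec:extreme}
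We keep the instance $G_H$ and the notation of Lemma~\ref{lem:dom}. The idea is that lowering the stretch from $2$ to $1$ costs at least $k\gamma$ edges, while raising it saves at most $k\gamma-2$. A price of $k\gamma-1$ per unit of stretch thus makes stretch $2$ optimal.

\begin{lemma}\label{lem:extreme}
The vector $(K,2)$ is an extreme point of $G_H$.
\end{lemma}
\begin{proof}
A maximal independent set of $H$ is dominating. So is its complement, because $H$ has no isolated vertices. This gives Ore's bound $\gamma\leq n/2$ \cite{Ore62}, and with Lemma~\ref{lem:dom},
\[
|E|-K\ \geq\ k(n-\gamma)\ \geq\ k\gamma.
\]
By Observation~\ref{obs:edges}, every stretch is a positive integer, and only $E$ has stretch $1$. Since $K<|E|$, it follows that $(K,2)$ is a value vector.

Let $L=k\gamma-1>0$. For a spanner $S$, consider
\[
\Delta=\bigl(|S|+L\,f_2(S)\bigr)-(K+2L).
\]
\begin{itemize}
\item If $f_2(S)=1$, then $\Delta=|E|-K-L\geq1$.
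\item If $f_2(S)=2$, then $\Delta=|S|-K\geq0$, with equality only if $f(S)=(K,2)$.
\item If $f_2(S)\geq3$, we use that $|S|\geq k$, since each $z_i$ needs an edge of its own. This gives $\Delta\geq k-(k\gamma+m)+L=1$.
\end{itemize}
So $(K,2)$ is the unique minimizer for the weights $\lambda=(1,L)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:extreme}]
For $G_H$ we have $|\YX|\leq|\YN|\leq|E|+1$, so an output-polynomial algorithm would list $\YX$ in polynomial time. By Lemma~\ref{lem:extreme}, the list contains $(K,2)$. As $\YX\subseteq\YN$, it contains no other vector of stretch $2$. We read off $K$ and obtain $\gamma=\lfloor K/k\rfloor$ by Lemma~\ref{lem:dom}. Hence $\mathbf{P}=\mathbf{NP}$. \qed
\end{proof}

The weight $L$ depends on $\gamma$, but it only certifies that $(K,2)$ is extreme. The reduction never computes it.

\section{Conclusion}\label{sec:concl}
Two constructions suffice for the four theorems of \cite{BJ22}, for graphs and digraphs alike: a cycle with chords, and the join of a graph with an independent set. The join has vertices of large degree and is in general not planar. It therefore does not address the question raised in \cite{BJ22} about extreme points on degree-3 bounded outerplanar instances.

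\begin{thebibliography}{99}
\bibitem{BCJ26}
Bächler, M., Chimani, M., Jasper, H.: Parameterized complexity of spanner problems with independent weights and lengths. arXiv:2609.29259 (2026)

\bibitem{Boe18}
Bökler, F.: Output-sensitive Complexity of Multiobjective Combinatorial Optimization with an Application to the Multiobjective Shortest Path Problem. Dissertation, TU Dortmund (2018)

\bibitem{BEMM17}
Bökler, F., Ehrgott, M., Morris, C., Mutzel, P.: Output-sensitive complexity of multiobjective combinatorial optimization. Journal of Multi-Criteria Decision Analysis \textbf{24}(1--2) (2017)

\bibitem{BJ22}
Bökler, F., Jasper, H.: Complexity of the multiobjective spanner problem. arXiv:2206.08805 (2022). All numbering and comparisons refer to this version.

\bibitem{Cai94}
Cai, L.: NP-completeness of minimum spanner problems. Discrete Applied Mathematics \textbf{48}(2), 187--194 (1994)

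\bibitem{CC95}
Cai, L., Corneil, D.G.: Tree spanners. SIAM Journal on Discrete Mathematics \textbf{8}(3), 359--387 (1995)

\bibitem{DMSST26}
Dehaleesan, K., Morelle, L., Simonov, K., Soheil, F., Turek, T.: Approximating minimum spanners in unit disk graphs and beyond. arXiv:2612.12884 (2026)

\bibitem{GJ79}
Garey, M.R., Johnson, D.S.: Computers and Intractability: A Guide to the Theory of NP-Completeness. Freeman (1979)

\bibitem{Kor01}
Kortsarz, G.: On the hardness of approximating spanners. Algorithmica \textbf{30}, 432--450 (2001)

\bibitem{Ore62}
Ore, O.: Theory of Graphs. AMS Colloquium Publications, vol.~38 (1962)

\bibitem{PS89}
Peleg, D., Schäffer, A.A.: Graph spanners. Journal of Graph Theory \textbf{13}(1), 99--116 (1989)
\end{thebibliography}
\end{document}
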